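# When Does Folding Terminate? A Liouville Dichotomy for Bounded L/U Parametric Time Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic analysis of parametric time Petri nets relies on *folding*, which discards a symbolic state that is contained in one seen earlier. We study when breadth-first folding terminates for bounded L/U nets with closed finite firing intervals and no inhibitor arcs. For every such net, folding terminates locally around an open dense set of parameter valuations. For one parameter we obtain an exact characterization: folding terminates at a real value for all such nets if and only if the value is rational or a Liouville number. At every other value, some safe net has a set of reachable states that linear real arithmetic cannot define. The values at which folding diverges are thus always nowhere dense, yet for a single net they can have measure arbitrarily close to full.

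## 1 Introduction

Parametric time Petri nets model real-time systems whose firing bounds are not fully known. Tools synthesize suitable bounds by exploring symbolic states, which are linear constraints on clocks and parameters. Arias et al. [1,2] do this with Maude and SMT solving, and prune the search by *folding* each new state into an earlier one that contains it. When the search stops, it has computed the reachable states for all parameter values at once.

Their termination guarantee assumes that the parametric state-class graph is finite, that is, that another symbolic search stops. For fixed *rational* bounds, boundedness of the net is known to suffice [4,9]. However, a search can terminate on an interval of parameter values only if it terminates at every *real* point of that interval. This raises three questions:

- Can the parameters always be restricted to a region with non-empty interior on which folding terminates?
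- Which values cause divergence?
- Are these values rare?

This paper answers them for bounded *L/U nets* [19], in which each parameter only widens or only narrows firing intervals. Throughout, intervals are closed and finite, there are no inhibitor arcs, and the search is breadth-first. The exact answer to the second question is for one parameter.

Section 3 shows that folding terminates in two cones at each rational valuation. The size of the cones is inverse polynomial in the denominator. Hence every open set of admissible valuations contains a box on which folding terminates, whatever the cyclic structure of the net and the number of parameters.

Section 4 proves a converse. For every positive irrational non-Liouville number, it constructs a safe net, with one parameter occurring only in upper bounds, whose reachable states at that value are not semilinear. No search order or subsumption test can give an exact finite description of them in linear arithmetic.

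Section 5 combines these results. For one-parameter L/U nets, the classical finiteness theorem extends from the rationals to the Liouville numbers and no further. Divergence is topologically rare, but need not be rare in measure. All proofs are in the appendix.

## 2 Preliminaries

An irrational $\lambda$ is a *Liouville number* if for every $C$ there are integers $p$ and $q\ge2$ with $|\lambda-p/q|\le q^{-C}$. These numbers are dense and have Lebesgue measure zero.

A subset of $\mathbb R^n$ is *semilinear* if it is a finite Boolean combination of linear inequalities with real coefficients. Semilinear sets are closed under first-order definitions, and a countable semilinear set is finite.

### 2.1 Parametric Time Petri Nets

We use the clock semantics of [1]. Each transition $t$ has an interval $[l_t,u_t]$. A state consists of a marking and a clock for each enabled transition. Time may pass while no clock exceeds its upper bound, and $t$ may fire once its clock is at least $l_t$. Firing $t$ from $M$ sets to zero the clocks of the *newly enabled* transitions: those enabled afterwards that equal $t$ or are not enabled in $M-{}^\bullet t$.

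**Definition 1 (Bounded L/U net).** A *bounded L/U net* is a time Petri net without inhibitor arcs, with a finite set $\Lambda$ of parameters and an initial constraint $K_0\subseteq\mathbb R^\Lambda$, such that:

- all $l_t$ and $u_t$ are finite, and are affine functions of the parameters with integer coefficients;
- $K_0$ is a compact rational polytope with non-empty interior, on which $0\le l_t\le u_t$;
- the coefficients of each parameter in all $u_t$ and all $-l_t$ are either all non-negative or all non-positive; and
- a finite set $\mathcal M$ contains every marking reachable under any valuation in $K_0$.

Rational coefficients reduce to integer ones by a change of time unit. Constant intervals, including point intervals, are unrestricted. After negating parameters where necessary, we assume that **increasing a parameter only widens intervals**.

### 2.2 Folding

A *path* $w$ is a firing sequence of the underlying untimed net. Its *zone* $Z_w(\pi)$ is the set of clock vectors possible just after executing $w$ under the valuation $\pi$. The path is *feasible* at $\pi$ if this set is non-empty.

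Given a constraint $K\subseteq K_0$, the symbolic state of $w$ consists of its final marking and the set $\{(\pi,x):\pi\in K,\ x\in Z_w(\pi)\}$. A path $w'$ *covers* $w$ if the symbolic state of $w$ is empty or is contained in that of $w'$.

*Folding on $K$* explores paths breadth-first and discards each path covered by one kept earlier. This is the variant of [2] with a global set of visited states. Folding *at* $\pi$ means folding on $\{\pi\}$. A valuation is *generic* if its coordinates together with $1$ are linearly independent over $\mathbb Q$.

**Lemma 1.** *For a bounded L/U net:*

1. *Folding terminates on $K$ iff there is a finite set of paths such that every path is covered by one of them.*
2. *In that case, folding terminates at each $\pi\in K$, and the set of states reachable under $\pi$ is semilinear.*
3. *If folding terminates at a generic $\pi\in K_0$, it terminates on a neighborhood of $\pi$ in $K_0$.*

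**Example 1.** Consider two independent self-loop transitions. With intervals $[1,1]$ and $[\lambda,\lambda]$, every irrational $\lambda>0$ yields infinitely many one-point zones. Without the L/U condition, folding can therefore diverge on every open interval.

With intervals $[1,1]$ and $[0,\infty)$, the second clock takes every integer value, and folding diverges although the state-class graph is finite. This is why we require finite bounds. Corollary 1 of [1] also needs a proviso to exclude this case.

## 3 Termination Near Rational Valuations

**Theorem 1 (Termination).** *For every bounded L/U net there is a constant $C$ with the following property. Let $\pi\in K_0$, let $q\ge2$ be an integer, let $\rho\in\frac1q\mathbb Z^\Lambda$, and let $0<\delta\le q^{-C}$. If*
$$\rho-\pi\in[\delta,2\delta]^\Lambda\qquad\text{or}\qquad\pi-\rho\in[\delta,2\delta]^\Lambda,$$
*then folding terminates at $\pi$.*

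The two cases need opposite arguments. Below $\rho$, long chains of constraints accumulate small losses, and we cover each path by a short one. Above $\rho$, they accumulate small gains, and we lengthen the path until these chains no longer constrain its zone. The polynomial dependence on $q$ is what leads to Liouville numbers.

**Corollary 1 (Generic termination).** *For every bounded L/U net, the valuations having a neighborhood on which folding terminates form an open dense subset of $K_0$.*

## 4 Divergence at Non-Liouville Values

Fix an irrational non-Liouville number $\lambda>0$, and let $\Gamma=\mathbb Z+\mathbb Z\lambda$.

### 4.1 Monotone Programs

A *monotone program* has finitely many real registers, a *phase* in $\mathbb Z_2$, and finitely many *moves*. A move $\mu$ has a phase and a set of *guarded* registers. It is enabled if the phase matches and all its guarded registers are non-negative. It flips the phase and adds $m_{i\mu}+m'_{i\mu}\lambda$ to each register $i$, where $m_{i\mu}$ and $m'_{i\mu}\ge1$ are integers.

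**Proposition 1.** *There are a monotone program and a real initial vector whose run is infinite and bounded, with exactly one move enabled at each step.*

Such a program can only test lower bounds, and cannot subtract $\lambda$. To test both signs of a quantity $x$, we store $x_0+x$ and $x_0-x$, where the common offset $x_0$ receives a large multiple of $\lambda$ at each step. The test is correct when $|x_0|<|x|$, so the offset must be very small whenever a fine test is made. The program achieves this by simulating itself at smaller and smaller scales.

The next lemma supplies the scales. It is the only place where we use that $\lambda$ is not Liouville. Put $W=1000$.

**Lemma 2.** *There are an integer $D$ and non-zero vectors $g_0,g_1,\ldots\in\Gamma^7$ with $g_{j+1}=A_jg_j$, where each $A_j$ is an integer matrix with absolute row sums at most $D$, such that $\gamma_j=\|g_j\|_\infty$ satisfies*
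$$\gamma_j/D\le\gamma_{j+1}\le\gamma_j/W.$$

### 4.2 A Self-Simulating Program

*Coordinates.* Let $N$ be a large integer. We use vectors with $12N+1$ coordinates: the offset coordinate $0$, five *areas* of $2N$ coordinates indexed by $\mathbb Z_5$, and two *banks* of $N$ coordinates indexed by $\mathbb Z_2$. Unit vectors are written $\mathbf e_i$. Set
$$J=10WD,\qquad L=(12N+1)J,\qquad Q=3(L+1),\qquad G=QD+1,\qquad\varepsilon_j=WG\gamma_j.$$
Thus $L$ is even and $Q$ is odd. Split $\{1,\dots,L\}$ into consecutive blocks of length $J$, one per coordinate. Let $i(s)$ be the coordinate whose block contains $s$.

*Offsets.* We will later choose $c_0\in\Gamma$ with $|c_0|\le\gamma_0$. Let $n_j$ be an integer nearest to $Qc_j/\gamma_j$, and put $c_{j+1}=Qc_j-n_j\gamma_j$. Then $|c_j|\le D\gamma_j$ for all $j$. Hence $|n_j|\le G$ and $Q|c_j|\le\varepsilon_j/W$.

*Advice and records.* Write $\gamma_j=\iota_j\cdot g_j$, with $\iota_j$ a signed unit vector. The *advice* for level $j$ is $a_j=(A_j,\iota_j,\iota_{j+1},n_j)$. More generally, an advice is any tuple of this form obeying the same bounds.

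A *record* is a triple $r=(a,s,z)$, where $a$ is an advice, $1\le s\le L$, and $z\in\mathbb Z^7$ has $\|z\|_1\le G$. Its *payload* at level $j$ is
$$p_j(r)=(z\cdot g_j)\,\mathbf e_{i(s)},\qquad\text{so that}\quad\|p_j(r)\|_\infty\le\varepsilon_j/W.$$

The number of advices and records is polynomial in $N$. Fix $N$ large enough to give them distinct non-zero codes $\bar a,\bar r\in\{0,1\}^N$. Let $a^{[b]}$ be the vector holding $\bar a$ in bank $b\bmod2$ and zero elsewhere.

*Letters.* A *letter* is a triple $o=(h,r,k)$ with $h\in\mathbb Z_5$, $r$ a record, and $k\in\mathbb Z_3$. Its *shape* $\hat o$ is zero outside area $h$. In that area it equals $(\bar r,0)$, $(0,\bar r)$ or $(-\bar r,-\bar r)$, for $k=0,1,2$ respectively. The three shapes for a given $(h,r)$ sum to zero. The *effect* of $o$ at level $j$ is
$$v_j(o)=\varepsilon_j\hat o+c_j\mathbf e_0+[k=0]\,p_j(r),$$
where $[k=0]$ is $1$ if $k=0$ and $0$ otherwise.

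*Substitution.* We now express each effect at level $j+1$ as a sum of effects at level $j$. For $o=(h,r,k)$ and a phase $b$, let
$$\Delta=\varepsilon_{j+1}\hat o-n_j\gamma_j\mathbf e_0+[k=0]\,p_{j+1}(r)-p_j(r)+\varepsilon_j\big(a_j^{[b+1]}-a_j^{[b]}\big).\tag{1}$$
Expanding each term in $g_j$ gives $\Delta_i=z_i\cdot g_j$, where $z_i\in\mathbb Z^7$ and $\|z_i\|_1\le5WGD$. The expression for $z_i$ involves only $o$, $b$ and $a_j$, so it makes sense for any advice $a$.

Split $z_i$ into the $J$ vectors $\lfloor sz_i/J\rfloor-\lfloor(s-1)z_i/J\rfloor$, for $1\le s\le J$. Each has $1$-norm at most $G/2+7\le G$. Placing them in order in the block of coordinate $i$ defines records $r_1,\dots,r_L$, where $r_s$ has advice $a$ and index $s$.

Write $R_s^k=(h+1,r_s,k)$ for odd $s$, and $R_s^k=(h+2,r_s,k)$ for even $s$. Let $o'=(h,r,k+1)$ and $o''=(h,r,k+2)$. Define a word of length $Q$ by
$$\sigma(o,b,a)=o\;R_1^0\;\Big(\prod_{s=1}^{L-1}R_{s+1}^0R_s^1R_s^2\Big)\;R_L^1\;o'\;o''\;R_L^2 .$$
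Its shapes cancel. For $a=a_j$, the payloads of $r_1,\dots,r_L$ sum to $\Delta$. Therefore
$$\sum_{\tilde o\text{ in }\sigma(o,b,a_j)}v_j(\tilde o)=v_{j+1}(o)+\varepsilon_j\big(a_j^{[b+1]}-a_j^{[b]}\big).\tag{2}$$
The last term moves the advice to the other bank. This will hide the advice of coarser levels while a finer level reads its own.

*Views.* For $1\le t<Q$, the *view* at position $t$ of $\sigma(o,b,a)$ consists of the phase $b+t\bmod2$ and a partial vector $\nu$. On the areas, $\nu$ is the sum of the first $t$ shapes. If $t=1$, it is also defined on bank $b$, where it equals $\bar a$. All its entries lie in $\{-1,0,1\}$, and some area is non-zero.

**Lemma 3.** *A view determines the next letter, independently of the word $\sigma(o,b,a)$ and the position at which it occurs. Its area part determines whether $t=1$.*

*The program.* For each view choose an area coordinate $p$ with $\nu_p\ne0$. The *guards* of the view are the linear forms
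$$f(x)=x_0+\nu_px_p\pm4(x_i-\nu_i\nu_px_p),\tag{3}$$
for both signs and all coordinates $i$ on which $\nu$ is defined. The program has one register for each such form and one move for each view. The move has the phase and guards of its view. It adds $f(v_0(o))$ to every register $f$, where $o$ is the next letter.

The views and forms do not depend on $c_0$, and each $f(v_0(o))$ is $c_0$ plus a fixed element of $\Gamma$. Since $\lambda$ is irrational, we can choose $c_0$ with $|c_0|\le\gamma_0$ and with a coefficient of $\lambda$ so large that every $f(v_0(o))$ has a positive one. The program is then monotone. Appendix A.4 shows that it satisfies Proposition 1.

### 4.3 From Programs to Nets

Let $R$ be an integer exceeding all absolute register values on the run of Proposition 1. Choose an integer $P>2R$ with $P+m_{i\mu}\ge0$ for all $i,\mu$. The net has the following transitions, for each register $i$ and each move $\mu$, where $b$ is the phase of $\mu$.

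| Input places | Output places | Interval |
|---|---|---|
| $\mathit{start}_b$ | $\mathit{wait}_\mu$, and $\mathit{permit}_{i\mu}$ for all unguarded $i$ | $[0,0]$ |
| $\mathit{wait}_\mu$ | $\mathit{wait}'_\mu$, and $\mathit{permit}_{i\mu}$ for all guarded $i$ | $[R,R]$ |
| $\mathit{wait}'_\mu$ | $\mathit{end}_\mu$ | $[P-R,P-R]$ |
| $\mathit{end}_\mu$ and all $\mathit{ack}_i$ | $\mathit{start}_{b+1}$ | $[0,0]$ |
| $\mathit{end}_\mu$ | none | $[0,0]$ |
| $\mathit{init}_i$ | $\mathit{ready}_i$, $\mathit{copy}_i$ | $[0,2R]$ |
| $\mathit{copy}_i$ | $\mathit{copy}_i$ | $[P,P]$ |
| $\mathit{ready}_i$, $\mathit{permit}_{i\mu}$ | $\mathit{run}_{i\mu}$, $\mathit{ack}_i$ | $[0,0]$ |
| $\mathit{ready}_i$ | none | $[0,0]$ |
| $\mathit{run}_{i\mu}$ | $\mathit{ready}_i$ | $[P+m_{i\mu},\ P+m_{i\mu}+m'_{i\mu}\lambda]$ |

Initially, all $\mathit{init}_i$ and the $\mathit{start}$ place of the initial phase are marked. We now regard $\lambda$ in the last row as the parameter. The net guesses the initial vector of the program and remembers it in the clocks of the $\mathit{copy}$ loops.

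**Theorem 2 (Divergence).** *For every irrational non-Liouville $\lambda>0$ there is a safe one-parameter L/U net, whose parameter occurs only in upper bounds, such that the set of states reachable at $\lambda$ is not semilinear. The net is safe for all non-negative parameter values.*

## 5 The Dichotomy

**Theorem 3 (Liouville dichotomy).** *For a real $\lambda\ge0$ the following are equivalent:*

1. *$\lambda$ is rational or a Liouville number.*
2. *Folding terminates at $\lambda$ for every bounded one-parameter L/U net with $\lambda\in K_0$.*
3. *Every such net has a semilinear set of reachable states at $\lambda$.*

*If $\lambda$ is Liouville, then for every such net folding terminates on a neighborhood of $\lambda$ in $K_0$.*

In particular, "open dense" in Corollary 1 cannot be replaced by "of full measure".

**Corollary 2.** *For every $\epsilon>0$ there is a safe one-parameter L/U net with $K_0=[0,1]$ for which the values at which folding diverges form a nowhere dense set of measure greater than $1-\epsilon$.*

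For this net, every open interval of values contains a subinterval on which folding terminates. Yet for a uniformly random value, with probability greater than $1-\epsilon$, folding diverges on every interval containing it.

## 6 Related Work

*Finite symbolic state spaces.* Bounded nets with rational bounds have finite state-class graphs [4]. With finite upper bounds, their exact zone graphs are finite as well [9]. With stopwatches, reachability is undecidable even for bounded nets [5]. Miller [14] shows that irrational constants make reachability undecidable for timed automata. We know of no earlier arithmetic characterization of the constants for which symbolic search terminates.

*Parameter synthesis.* L/U models were introduced for automata in [11] and for nets in [19]. Obstacles to their exact synthesis are shown in [12]. The algorithms of André, Lime and Roux [3] terminate on bounded parameter domains and guarantee completeness for integer valuations. Corollary 1 instead concerns the exact search, which computes the reachable states for all real valuations in a box.

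*Robustness.* Small enlargements and shrinkings of rational bounds are studied in [7,15,18]. The closest precedent for the second case of Theorem 1 is the pumping argument of Bouyer, Markey and Sankur [7], which decides robust satisfaction of $\omega$-regular properties. We need exact containment of zones, with some bounds left unperturbed.

*Techniques.* The rounding of dates comes from digitization [10], and the separation of small and large values follows Rackoff [16]. Lemma 4 below is obtained from Bojańczyk's limitedness game [6], which builds on work of Colcombet and Löding. The idea of self-simulation comes from cellular automata and tilings [8,13].

## 7 Concluding Remarks

For bounded L/U nets with finite intervals and no inhibitor arcs, termination of folding is governed by rational approximation. Any region with non-empty interior can be narrowed to one on which folding terminates. With one parameter, the values that are good for all nets are exactly the rational and Liouville numbers.

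Our divergent nets are large, so they do not explain the timeouts in any particular benchmark. They also rely on constant point intervals to retain information. We leave open whether folding terminates almost everywhere when every bound is an independent parameter, and which valuations are good for all nets with several parameters.

## References

1. J. Arias, K. Bae, C. Olarte, P. C. Ölveczky, L. Petrucci, F. Rømming. Symbolic analysis and parameter synthesis for time Petri nets using Maude and SMT solving. arXiv:2303.08929, 2023.
2. J. Arias, K. Bae, C. Olarte, P. C. Ölveczky, L. Petrucci. A rewriting-logic-with-SMT-based formal analysis and parameter synthesis framework for parametric time Petri nets. *Fundam. Inform.* 192, 2024.
3. É. André, D. Lime, O. H. Roux. Dense integer-complete synthesis for bounded parametric timed automata. *LMCS* 22(2), 2026.
4. B. Berthomieu, M. Diaz. Modeling and verification of time dependent systems using time Petri nets. *IEEE TSE* 17, 1991.
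5. B. Berthomieu, D. Lime, O. H. Roux, F. Vernadat. Reachability problems and abstract state spaces for time Petri nets with stopwatches. *Discrete Event Dyn. Syst.* 17, 2007.
6. M. Bojańczyk. Star height via games. LICS 2015; arXiv:1708.03603.
7. P. Bouyer, N. Markey, O. Sankur. Robust model-checking of timed automata via pumping in channel machines. FORMATS 2011.
8. B. Durand, A. Romashchenko, A. Shen. Fixed-point tile sets and their applications. *JCSS* 78, 2012.
9. G. Gardey, O. H. Roux, O. F. Roux. State space computation and analysis of time Petri nets. *TPLP* 6, 2006.
10. T. Henzinger, Z. Manna, A. Pnueli. What good are digital clocks? ICALP 1992.
11. T. Hune, J. Romijn, M. Stoelinga, F. Vaandrager. Linear parametric model checking of timed automata. *JLAP* 52–53, 2002.
12. A. Jovanović, D. Lime, O. H. Roux. Integer parameter synthesis for real-time systems. *IEEE TSE* 41, 2015.
13. P. Gács. Reliable computation with cellular automata. *JCSS* 32, 1986.
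14. J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. HSCC 2000.
15. A. Puri. Dynamical properties of timed automata. *Discrete Event Dyn. Syst.* 10, 2000.
16. C. Rackoff. The covering and boundedness problems for vector addition systems. *TCS* 6, 1978.
17. W. Thomas. Languages, automata, and logic. *Handbook of Formal Languages*, vol. 3, 1997.
18. O. Sankur, P. Bouyer, N. Markey. Shrinking timed automata. *Inf. Comput.* 234, 2014.
19. L.-M. Traonouez, D. Lime, O. H. Roux. Parametric model-checking of stopwatch Petri nets. *J. UCS* 15, 2009.

## A Proofs of the Results

### A.1 Constraint Graphs and Proof of Lemma 1

The *graph* of a path $t_1\cdots t_n$ has vertices $0,\dots,n$, standing for the dates $\tau_i$ of the start and of the firings. Step $i$ imposes $\tau_{i-1}-\tau_i\le0$. For each transition $t$ enabled before that step, and last newly enabled at vertex $i'$, it imposes $\tau_i-\tau_{i'}\le u_t$. If $t=t_i$, it also imposes $\tau_{i'}-\tau_i\le-l_t$. A constraint $\tau_y-\tau_x\le b$ is an edge $x\to y$ of weight $b$. All parameters have non-negative coefficients in all weights.

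The *slots* of a marking are its enabled transitions and one further slot, *now*. After a step, *now* points to the last vertex, and each enabled transition points to the vertex where it was last newly enabled. These vertices are *live*. The edges added by a step join the new vertex to previously live vertices.

We use the standard facts on difference constraints. A path is feasible iff its graph has no negative cycle. For a feasible $w$ and a pair $e=(\alpha,\beta)$ of final slots, the maximum $d_e(w)$ of $\tau_\beta-\tau_\alpha$ is attained, and equals the least weight of a walk from $\alpha$ to $\beta$. For feasible paths with the same final marking, $Z_w\subseteq Z_{w'}$ iff $d_e(w)\le d_e(w')$ for all $e$. Finally, $|d_e(w)|\le U$, where $U$ bounds all $u_t$ on $K_0$.

*Proof of Lemma 1.* (1) Covering is preserved by appending a transition. By induction, every path of length at most $n$ is covered by a kept path of length at most $n$. So if folding terminates, the kept paths cover all paths. Conversely, if paths of length at most $n$ cover all paths, then every path of length $n+1$ is discarded.

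(2) A covering set on $K$ is one at each $\pi\in K$. The reachable states are obtained by letting time pass from finitely many zones.

(3) Let $F$ be a finite covering set at $\pi$ that contains the empty path. Consider the paths in $F$ and their one-step extensions. Their feasibility, and the inclusions between their zones, depend on the signs of finitely many affine functions with integer coefficients. Each of these functions is identically zero or is non-zero at $\pi$. The signs are therefore constant on a neighborhood of $\pi$. There, each extension is covered by a fixed member of $F$, and by induction so is every path. ∎

### A.2 Proof of Theorem 1 and Corollary 1

A *distance automaton* is a nondeterministic finite automaton with transition weights in $\{0,1\}$. It maps a word to the least weight of an accepting run, or to $\infty$ if there is none.

**Lemma 4 (after [6]).** *For each distance automaton $\mathcal D$ there is a constant $\kappa$ such that, if $\mathcal D$ is bounded on the language of an $n$-state nondeterministic automaton $\mathcal A$ with one initial state, then it is bounded there by $\kappa n$.*

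*Proof.* In each round of a game, Adam extends a run of $\mathcal A$ by one transition, and Eve selects a set of transitions of $\mathcal D$ on the same letter. Eve wins if two conditions hold:

- whenever $\mathcal A$ accepts, the selected sets contain an accepting run of $\mathcal D$;
- they contain no infinite run of infinite weight from an initial state.

If $\mathcal D$ is bounded by $m$ on the language, Eve wins. She selects the last transitions of all runs that have weight at most $m$ and are lightest among the runs reaching the same state.

The winning condition is an $\omega$-regular property of the selected sets and the acceptance bits. It is recognized by a deterministic parity automaton whose size $s$ depends only on $\mathcal D$. Parity games are positionally determined [17], so Eve has a winning strategy depending only on the state of this automaton and Adam's current transition.

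Suppose that a selected run against this strategy has weight greater than $ns|\mathcal D|$. Then the states of all three automata repeat around a segment of positive weight. Adam wins by repeating that segment forever, a contradiction. ∎

*Proof of Theorem 1.* Multiply all weights and dates by $q$, and put $\eta=q\delta$. The weight of an edge at $\pi$ is an integer, namely its weight at $\rho$, minus or plus a non-negative *cost*. The sign is minus if $\pi<\rho$ and plus if $\pi>\rho$.

An edge is *parametric* if its cost is non-zero. That cost then lies between $\eta$ and $O(\eta)$. Here and below, constants depend only on the net. Costs of walks belong to the set $\Theta$ of non-negative integer combinations of the numbers $q|\pi_i-\rho_i|$. At most $(B+1)^{|\Lambda|}$ elements of $\Theta$ are at most $B\eta$.

**Annotated paths.** Fix a final marking, and let $E$ be the set of ordered pairs of its slots. An *annotated path* is a path to this marking through markings in $\mathcal M$, together with integer dates $\bar\tau^e_i$ for each $e\in E$. We require the dates of consecutive vertices, and of simultaneously live vertices, to differ by at most $qU+1$. The path need not be feasible.

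Relative to $e=(\alpha,\beta)$, the *slack* of an edge $x\to y$ is its weight at $\rho$ minus $(\bar\tau^e_y-\bar\tau^e_x)$. The edge is *tight* if its slack is $0$, and *broken* if its slack is $-1$. These terms always refer to the pair under discussion. The weight at $\pi$ of a walk from $\alpha$ to $\beta$ is
$$\bar\tau^e_\beta-\bar\tau^e_\alpha+\text{slack}\pm\text{cost},$$
and that of a cycle is $\text{slack}\pm\text{cost}$.

When a step is added, a walk through the new vertex splits at previously live vertices into old walks and new edges. A finite automaton that guesses an annotated path step by step can therefore maintain the marking and, for each $e$:

- the date differences between live vertices;
- the least and greatest costs of tight walks between live vertices;
- for each live vertex, the least cost of a walk to it consisting of one broken edge followed by tight edges; and
- whether there is a tight cycle of positive cost.

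If all costs above $B\eta$ are recorded by a single symbol, this takes $(qB)^{O(1)}$ states.

**A gap.** Let $B_0=1$ and $B_{l+1}=(qB_l)^c$, for a sufficiently large constant $c$. Choose $C$ so that $B_{|E|+1}\eta<1/2$ for every final marking. In particular, each edge costs less than $1/2$.

Let $w$ be feasible at $\pi$. For each $e=(\alpha,\beta)$ take a solution $\tau^e$ with $\tau^e_\alpha=0$ and $\tau^e_\beta=d_e(w)$. Annotate $w$ with $\bar\tau^e=\lceil\tau^e\rceil$ if $\pi<\rho$, and with $\bar\tau^e=\lfloor\tau^e\rfloor$ if $\pi>\rho$. Let $\varphi_x=|\tau^e_x-\bar\tau^e_x|\in[0,1)$ and $f_e=\varphi_\beta$. Note that $\varphi_\alpha=0$.

For some $l\le|E|$, no $f_e$ lies in $(B_l\eta,B_{l+1}\eta]$. Call $e$ *small* if $f_e\le B_l\eta$, and *large* otherwise. An annotated path *matches* $w$ if it has the same final marking and the same values $\bar\tau^e_\beta-\bar\tau^e_\alpha$.

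**Case $\pi<\rho$.** All slacks in $w$ are non-negative. Along a tight edge, $\varphi$ increases by at least the cost. Hence tight cycles have cost zero, and tight walks from $\alpha$ to $\beta$ cost at most $f_e$.

Take a shortest annotated path $w'$ that matches $w$, has non-negative slacks, has no tight cycle of positive cost, and obeys the bound $f_e$ on tight walks from $\alpha$ to $\beta$ for every small $e$. An automaton with $(qB_l)^{O(1)}$ states checks these conditions. Thus $w'$ has length $(qB_l)^{O(1)}$. By the choice of $c$, all its edges together cost at most $B_{l+1}\eta<1$.

A simple cycle of $w'$ is either tight and of cost zero, or has slack at least $1$. So $w'$ is feasible.

Every simple walk from $\alpha$ to $\beta$ satisfies $\text{slack}-\text{cost}\ge-f_e$. This is clear if its slack is positive. If it is tight, its cost is at most $f_e$: by construction when $e$ is small, and because $B_{l+1}\eta<f_e$ when $e$ is large. Hence
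$$d_e(w')\ge\lceil d_e(w)\rceil-f_e=d_e(w).$$
Paths of bounded length therefore cover all paths, and Lemma 1 applies.

**Case $\pi>\rho$.** Each edge $x\to y$ of $w$ satisfies
$$\varphi_y-\varphi_x\le\text{slack}+\text{cost}.$$
So all slacks are at least $-1$. On a broken edge, $\varphi_x>1/2$ and $\varphi_y$ is less than the cost.

A *stretch* is either a tight walk starting at $\alpha$, possibly empty, or a broken edge followed by tight edges. By the inequality above, a stretch of $w$ ending at $y$ costs at least $\varphi_y$.

A stretch is *critical* if it ends at the source of a broken edge, or if $e$ is large and it ends at $\beta$. The *depth* of an annotated path is the least number of parametric edges on a critical stretch, over all $e$. It is $\infty$ if there is no critical stretch. Every critical stretch of $w$ costs more than $B_{l+1}\eta$, so $w$ has depth $\Omega(B_{l+1})$.

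Depth is computed by a distance automaton. For each step, its input gives the marking, the transition, and which edges are tight or broken for each $e$. The automaton guesses $e$ and marks edges, paying $1$ for each marked parametric edge. It remembers how the marked edges connect live vertices to each other and to and from broken edges, and accepts if they contain a critical stretch. Only finitely many such automata arise, one for each final marking and set of large pairs. None depends on $q$ or $\pi$.

Consider the annotated paths that match $w$, have all slacks at least $-1$, and in which, for each small $e$, all stretches ending at $\beta$ cost at least $f_e$. They include $w$, and their input words are accepted by an automaton with $(qB_l)^{O(1)}$ states. By Lemma 4 and the choice of $c$, their depth is unbounded. Choose one of them, $w'$, in which every critical stretch costs at least $2$.

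Take a cycle of $w'$, or a walk starting at $\alpha$. Call a broken edge on it *paid* if the preceding non-tight edge exists and has positive slack, reading cycles cyclically. Let $n$ be the number of unpaid broken edges. Each of them is immediately preceded by a critical stretch, and these stretches do not overlap. Therefore
$$\text{slack}\ge-n,\qquad\text{cost}\ge2n.$$
In particular, no cycle is negative, and $w'$ is feasible.

For a walk from $\alpha$ to $\beta$, put $X=\text{slack}+\text{cost}$. If $n\ge1$, or if the last non-tight edge has positive slack, then $X\ge1$. Otherwise the slack is non-negative and the walk ends with a stretch, which costs at least $f_e$. In all cases $X\ge f_e$, so $d_e(w')\ge d_e(w)$. Moreover, if $X<1$ then the slack is zero and $X\in\Theta$. Thus, for every $e$,
$$d_e(w')\ge\lfloor d_e(w)\rfloor+1\qquad\text{or}\qquad d_e(w')\in\mathbb Z+\big(\Theta\cap[0,1)\big).$$

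Repeat the construction, starting from $w'$. The integer parts of the $d_e$ never decrease and are bounded, so eventually the second alternative holds for all $e$. Every feasible path is therefore covered by one whose values $d_e$ lie in a fixed finite set. Such paths have finitely many zones, and Lemma 1 applies. ∎

*Proof of Corollary 1.* Every non-empty open subset of $K_0$ contains a rational interior point $\rho$. For small $\delta$ it also contains the open box $\rho-(\delta,2\delta)^\Lambda$, and hence a generic point of that box. Apply Theorem 1 and Lemma 1(3). Openness holds by definition. ∎

### A.3 Proof of Lemma 2

A *step* applies to a tuple of elements of $\Gamma$ an integer matrix from a fixed finite set.

Let $b_1,b_2,\dots$ be the partial quotients of $\lambda$, and $q_0=1,q_1,\dots$ the denominators of its convergents. Put $\xi_{-1}=1$, $\xi_0=\lambda-\lfloor\lambda\rfloor$, and $\xi_{k+1}=\xi_{k-1}-b_{k+1}\xi_k$. Recall that
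$$\frac1{2q_k}<\xi_{k-1}\le\frac1{q_k},\qquad\prod_{i\le k}b_i\le q_k\le\prod_{i\le k}2b_i,\qquad k=O(1+\log q_k).$$
Since $\lambda$ is not Liouville, $\log q_{k+1}=O(1+\log q_k)$.

Stage $k$ transforms $(\xi_{k-1},\xi_k,0)$ into $(\xi_k,\xi_{k+1},0)$ in $\lfloor\log_2b_{k+1}\rfloor+2$ steps, computing $b_{k+1}\xi_k$ in the third entry by doubling and adding. The first entry is always the largest. During stage $k$, the total number $s$ of steps taken satisfies
$$\log_2q_k\le s\le2(k+1)+\log_2q_{k+1}=O(1+\log q_k).$$
Let $\Phi$ be the golden ratio. By merging a constant number of steps into one and dropping an initial segment, we obtain triples whose largest entry $\delta_j$ at time $j$ satisfies
$$2^{-O(j+1)}\le\delta_j\le\Phi^{-4j}.$$

We add two pairs of entries to make the decay regular. Each pair holds $(F_{n+1}\delta,F_n\delta)$, where $F_n$ is the $n$th Fibonacci number. One step can raise or lower the index $n$ by any bounded amount.

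At time $2^i$, pair number $i\bmod2$ is loaded with $(\delta,0)$, where $\delta=\delta_{2^i}$. Let $n$ be the largest integer with $\Phi^n\delta\le\Phi^{-2^{i+1}}$. Then $2^{i+1}\le n=O(2^i)$. Raise the index to $n$ by time $2^{i+1}$. Then lower it by one per step until the pair is reloaded at time $2^{i+2}$.

At time $j$, a rising pair has size $O(\Phi^{-j})$, and a falling pair has size within constant factors of $\Phi^{-j}$. For $j\ge2$ one pair is always falling. So the norm of the whole $7$-tuple is within constant factors of $\Phi^{-j}$. Keeping every $s$th tuple, for a large constant $s$, gives the lemma. ∎

### A.4 Proof of Lemma 3 and Proposition 1

*Proof of Lemma 3.* A non-zero area holds the sum of one or two of the three shapes of a record $r$. The six vectors $\pm(\bar r,0)$, $\pm(0,\bar r)$, $\pm(\bar r,\bar r)$ are distinct and determine $r$. So the area determines $r$ and which of its letters have occurred.

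A single area is occupied only at $t=1$, where it holds one letter, and at $t=Q-1$, where it holds two. In the first case the view gives $o$, $a$ and $b$. In the second, the next letter is the missing one.

Otherwise the occupied areas are $\{h,h+1\}$, $\{h,h+2\}$ or $\{h,h+1,h+2\}$. In $\mathbb Z_5$ this determines $h$, and area $h$ then determines $o$. The records in the other occupied areas give $a$. Their indices and the letters present give $t$, and the phase then gives $b$. ∎

*Proof of Proposition 1.*

**The intended run.** Define $\omega_0(o,b)=o$. If $\sigma(o,b,a_j)=o_0\cdots o_{Q-1}$, define
$$\omega_{j+1}(o,b)=\omega_j(o_0,b)\,\omega_j(o_1,b+1)\cdots\omega_j(o_{Q-1},b+Q-1).$$
Since $Q$ is odd, induction using (2) shows that the level-$0$ effects along $\omega_j(o,b)$ sum to
$$v_j(o)+\sum_{l<j}\varepsilon_l\big(a_l^{[b+1]}-a_l^{[b]}\big).\tag{4}$$
Since $o_0=o$, each $\omega_j(o,b)$ is a prefix of $\omega_{j+1}(o,b)$. Fix any letter $o$, and let $\omega$ be the limit of the words $\omega_j(o,0)$. Let $x(t)$ be $\sum_l\varepsilon_la_l^{[0]}$ plus the level-$0$ effects of the first $t$ letters of $\omega$.

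Write $t=\sum_lt_lQ^l$ in base $Q$, and put $T_l=\sum_{l'\ge l}t_{l'}Q^{l'}$. The block of $\omega$ of length $Q^{l+1}$ starting at position $T_{l+1}$ is $\omega_{l+1}(o^{(l)},T_{l+1})$, for some letter $o^{(l)}$. Apply (4) to its first $t_l$ sub-blocks, for every $l$. The advice terms telescope, and we get $x(t)=\sum_lS_l$, where
$$S_l=\varepsilon_la_l^{[T_{l+1}]}+\big(\text{sum of }v_l\text{ over the first }t_l\text{ letters of }\sigma(o^{(l)},T_{l+1},a_l)\big).$$

**Error bounds.** Fix a level $l$ and write $\varepsilon=\varepsilon_l$. By (1), $|\Delta_i|\le4\varepsilon/W$ outside the banks, and $|\Delta_i|\le\varepsilon+2\varepsilon/W$ in the banks. A partial sum of the payloads of $r_1,\dots,r_L$ has $i$th coordinate $\lfloor sz_i/J\rfloor\cdot g_l$ for some $s\le J$. Its absolute value is at most $|\Delta_i|+7\gamma_l\le|\Delta_i|+\varepsilon/W$. The payload of the record of $o^{(l)}$, and the accumulated offsets, each contribute at most $\varepsilon/W$. Consequently:

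- $\|S_l\|_\infty\le3\varepsilon$;
- outside the banks, $S_l$ is within $7\varepsilon/W$ of $\varepsilon$ times the sum of the first $t_l$ shapes;
- if $t_l=1$, then on the banks $S_l$ is within $\varepsilon/W$ of $\varepsilon a_l^{[T_{l+1}]}$.

In particular, $x(t)$ is bounded.

Let $t\ge1$, and let $j$ be least with $t_j\ne0$. Let $\nu^*$ be the view at position $t_j$ of $\sigma(o^{(j)},T_{j+1},a_j)$. Its phase is $t\bmod2$, and its next letter is the next letter of $\omega$.

For $l<j$, the vector $S_l$ is supported in bank $t\bmod2$, which no view of this phase reads. The levels $l>j$ contribute at most $4\varepsilon_j/W$ in total. Hence
$$|x_0(t)|\le0.011\,\varepsilon_j,\qquad|x_i(t)-\varepsilon_j\nu^*_i|\le0.011\,\varepsilon_j\quad\text{wherever }\nu^*_i\text{ is defined}.$$

**Only one move is enabled.** Let $\nu$ be a view of the same phase, with chosen coordinate $p$. The absolute coefficients in (3) sum to at most $10$. So, whenever $\nu_i$ and $\nu_i^*$ are defined, $f(x(t))/\varepsilon_j$ is within $0.11$ of
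$$\nu_p\nu^*_p\pm4(\nu^*_i-\nu_i\nu_p\nu^*_p).$$
If $\nu=\nu^*$, all these numbers equal $1$, and all guards hold. Otherwise one of them is at most $-1$:

- If $\nu_p\nu_p^*=-1$, take $i=p$.
- If $\nu_p^*=0$, take an area coordinate with $\nu_i^*\ne0$.
- If $\nu_p\nu_p^*=1$, take a coordinate with $\nu_i\ne\nu_i^*$. One exists, since by Lemma 3 views with equal phases and equal area parts have the same domain.

Start the program in phase $1$ with register values $f(x(1))$. By induction its registers hold $f(x(t))$ for $t=1,2,\dots$, and exactly one move is enabled at each step. ∎

### A.5 Proof of Theorem 2

The net of Section 4.3 is safe even without timing constraints. There is at most one control token. Each register has at most one token among its $\mathit{init}$, $\mathit{ready}$ and $\mathit{run}$ places, and at most one in its $\mathit{copy}$ place. A new round of permits starts only after all acknowledgments of the previous round have been consumed.

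Let $y^*(0),y^*(1),\dots$ be the run of Proposition 1, with moves $\mu_0,\mu_1,\dots$.

**An antichain.** Suppose that $k\ne k'$ have the same parity and $y^*(k)\le y^*(k')$ coordinatewise. Every sequence of moves possible from the first vector is possible from the second. By uniqueness, $\mu_{k+s}=\mu_{k'+s}$ for all $s$, so the sequence of moves is eventually periodic. Since the run is bounded, a period has total effect zero. But this effect has a positive coefficient of $\lambda$ in each register, which contradicts irrationality.

Thus some move $\mu$ occurs infinitely often, and $Y^*=\{y^*(k):\mu_k=\mu\}$ is a countably infinite antichain.

**Runs of the net.** Round $k$ occupies the time interval $[kP,(k+1)P]$. No token can wait in $\mathit{ready}_i$ or in an $\mathit{end}$ place. So if round $k$ is completed, each register consumes its permit at the moment it becomes ready. Write this moment as $kP+R+y_i(k)$.

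If $i$ is guarded by the chosen move, then $y_i(k)\ge0$. Moreover, $y(k+1)$ is at most $y(k)$ plus the effect of that move. Suppose that $y(0)=y^*(0)$. By induction, every completed round $k$ satisfies $y(k)\le y^*(k)$. Its move is then enabled at $y^*(k)$, and so equals $\mu_k$. Conversely, $y(k)=y^*(k)$ is realized by always firing the $\mathit{run}$ transitions at their upper bounds.

**A non-semilinear section.** Consider the reachable states whose marking consists of the $\mathit{start}$ place following $\mu$, all $\mathit{copy}_i$, and all $\mathit{run}_{i\mu}$. Such a state occurs at the end of a round $k$ with move $\mu$. The clock of $\mathit{run}_{i\mu}$ is then $P-R-y_i(k)$. Since $P>2R$ and $|y_i^*(0)|<R$, the clock of $\mathit{copy}_i$ equals $P-R-y_i^*(0)$ iff $y_i(0)=y_i^*(0)$.

Fix the $\mathit{copy}$ clocks to these values, and let $Y$ be the set of corresponding vectors $y(k)$. Then $Y^*\subseteq Y$, and every element of $Y$ lies below an element of $Y^*$. The maximal elements of $Y$ are therefore exactly $Y^*$. If the reachable set were semilinear, so would be $Y$ and $Y^*$. This is impossible, because $Y^*$ is countably infinite. ∎

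### A.6 Proof of Theorem 3 and Corollary 2

*Proof of Theorem 3.* If $\lambda=p/q$, all $d_e$ lie in the finite set $\frac1q\mathbb Z\cap[-U,U]$, so folding terminates. If $\lambda$ is Liouville, so is $-\lambda$, and the orientation of the parameter does not matter. Take $p/q$ with $|\lambda-p/q|\le q^{-C}$, and apply Theorem 1 with $\delta=|\lambda-p/q|$. Lemma 1(3) gives the neighborhood.

Thus (1) implies (2). Lemma 1(2) shows that (2) implies (3), and Theorem 2 shows that (3) implies (1). ∎

*Proof of Corollary 2.* Theorem 2 produces only countably many nets, since each has a finite description. For each of them, the values in $[0,1]$ at which folding diverges form a Borel set, by Lemma 1(1). The union of these sets contains every irrational non-Liouville value, and so has measure $1$. Finitely many of them therefore have a union of measure greater than $1-\epsilon$.

Take disjoint copies of the corresponding nets, and let a choice among $[0,0]$ transitions produce the initial marking of one copy. The resulting L/U net is safe. By Lemma 1(1), folding diverges for it wherever it diverges for one of the copies. Its divergence set is nowhere dense by Corollary 1. ∎
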